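# Optimal estimation of homophily in sparse and clustered directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the homophily coefficient $\gamma$ in the $p_0$ model with covariates when expected degrees are bounded and homophily is strong enough to produce order $n$ mutual ties and triangles. In this regime the unrestricted maximum likelihood estimator (MLE) can be inconsistent, and the Fisher information bound can be out of reach of every estimator. We determine the correct bound. If every link probability is at least $c/n$, the local asymptotic minimax covariance is the inverse of the expected conditional information given the bi-degree sequence, and the conditional MLE attains it. The pattern of strong ties is arbitrary. Asymptotic normality holds under a much weaker condition, which allows as few as $m^{1/2+\delta}$ weak ties among $m$ edges. The exponent $1/2$ is sharp for the underlying central limit theorem.

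**Key words:** Asymptotic normality; Clustering; Conditional likelihood; Homophily; Incidental parameters; Minimax bound.

## 1 Introduction

Social networks are sparse, yet many of their ties are reciprocated or lie in triangles. Homophily can explain both facts, because similar individuals choose each other from small pools. Wang (2021), extending Yan et al. (2019), studied a directed graph on $n$ nodes whose edge indicators $a_{ij}$, $i\ne j$, are independent with

$$
p_{ij}=P(a_{ij}=1)=\frac{e^{\pi_{ij}}}{1+e^{\pi_{ij}}},\qquad \pi_{ij}=\nu+\alpha_i+\beta_j+Z_{ij}^\top\gamma. \tag{1}
$$

Here $\nu$ is a density parameter, $\eta=(\alpha,\beta)$ collects the node parameters, and $\gamma\in\mathbb R^p$ is the coefficient of the covariates. Wang derived the asymptotics of the unrestricted MLE, and remarked that similarity terms give the model a tendency toward reciprocity.

In a sparse network that tendency matters only if homophily is strong. If all $p_{ij}$ are $O(1/n)$, the expected numbers of mutual dyads and triangles stay bounded. To obtain order $n$ mutual dyads with bounded expected degrees, some pairs need probabilities of order one. The covariate effects then range over an interval of length about $\log n$. Wang's theory requires every $p_{ij}$ to exceed $n^{-1/18}$, so it does not reach this case.

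We ask how well $\gamma$ can be estimated there, and obtain three results.

1. The conditional MLE given the bi-degree sequence is asymptotically normal and centered at the truth (Theorem 2). We need a supply of weak ties, but no geometry or mixing condition on the strong ties.
2. With bounded expected degrees and $p_{ij}\ge c/n$, it is locally asymptotically minimax among all estimators, with the exact constant (Theorem 3). This is the main result.
3. In a simple example the unrestricted MLE is inconsistent, and the minimax variance is strictly larger than the inverse Fisher information (Theorem 4).

The idea is that weak ties relax the degree constraints. Given the degrees, the other edges form approximately a mixture of monomer–dimer models. These models have no complex zeros near the true parameter, which yields normality. The same fact shows that the effect of $\gamma$ on the degrees is a sum of local terms, and a suitable prior on $\eta$ cancels such terms.

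### 1.1 Related work

Graham (2017), Dzemski (2019) and Yan et al. (2019) derived limit laws, with a bias term, for joint MLEs in dense or nearly dense networks. Yan, Li and Zhang (2026) use a penalty to secure existence and remove the bias, allowing node parameters to diverge logarithmically while covariates and $\gamma$ stay bounded. The four-node conditional estimators of Graham (2017) and Jochmans (2018) allow sparser networks, with $\gamma$ fixed. To our knowledge, no efficiency bound was known in the clustered regime.

Conditioning is the classical answer to the problem of Neyman and Scott (1948). Andersen (1970) gave its asymptotics, and Hahn (1997) proved its efficiency in panel models. Those results use independent strata. Here the node parameters are crossed, and the conditional likelihood does not factor.

Theorem 1 is a relative of the combinatorial central limit theorem of Hoeffding (1951). The closest result we know is by Duan, Lyu and Powell (2026), who treat Gibbs permutations and Poisson tables with bounded log-weights converging to a continuous limit. Their limiting variance is the analogue of the Fisher information. Our weights may differ by powers of $n$, and that variance formula then fails.

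Several of our tools are adapted from elsewhere. Lemma 1 is a complex-weight version of the induction of Heilmann and Lieb (1972); see Wagner (2009) for degree constraints. Integrals of matching polynomials such as (7) appear in Godsil (1981), and our switchings follow McKay (1984). For normality from zero-freeness see Lebowitz et al. (2016) and Michelen and Sahasrabudhe (2019). Lemma 2 uses the cumulant argument of Janson (1988). Lemma 4(iii) uses the interpolation method of Barvinok (2016) and Patel and Regts (2017).

Section 2 defines the estimator, Section 3 states the results, Section 4 gives examples, and Section 5 lists what remains open. The theorems are proved in the appendix.

## 2 Conditional Maximum Likelihood Estimation

Let $A=(a_{ij})$, and let $M=(d,b)$ be its out- and in-degree sequences. Write $m$ for the number of edges and $T=\sum_{i\ne j}Z_{ij}a_{ij}$. Given $M$, the graph has the law

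$$
\mathsf P_\gamma(a)=\exp\{\gamma^\top T(a)-\psi_M(\gamma)\}
$$

on loopless simple digraphs with bi-degree sequence $M$. This law is free of $\nu$ and $\eta$. The conditional MLE $\tilde\gamma$ maximizes $\mathsf P_\gamma(A)$, and is set to zero if there is no unique maximizer. Up to a known factor, $e^{\psi_M}$ is the permanent of a nonnegative matrix, so it can be approximated in randomized polynomial time (Jerrum, Sinclair and Vigoda, 2004).

Define

$$
g_\gamma(M)=E_\gamma(T\mid M),\qquad J(\gamma)=\operatorname{Var}_\gamma(T\mid M),\qquad \bar J(\eta,\gamma)=E_{\eta,\gamma}J(\gamma).
$$

The profiled Fisher information $H$ of Wang (2021) is given by

$$
x^\top Hx=\min_{\xi,\xi'\in\mathbb R^n}\sum_{i\ne j}p_{ij}(1-p_{ij})(x^\top Z_{ij}-\xi_i-\xi'_j)^2. \tag{2}
$$

Thus $H$ is the residual variance of $T$ after the best linear prediction from $M$, while $\bar J$ is the residual variance after the best prediction of any kind. In particular $\bar J\preceq H$.

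## 3 Theoretical Properties

The covariates are nonrandom and $p$ is fixed. All other quantities may depend on $n$. We rescale the covariates so that $\|Z_{ij}\|\le1$, and **we place no bound on $\gamma$**. A star denotes a true value, and $J=J(\gamma^*)$. The letters $c,C$ denote positive constants. We write "whp" for "with probability tending to one".

We view $A$ as a bipartite graph on a set $V$ of $n$ senders and $n$ receivers. A pair $(i,j)$ with $i\ne j$ is then a possible edge $e=uv$, and $M=(M_v)_{v\in V}$.

### 3.1 A central limit theorem given the degrees

Fix a feasible $M$ with degrees at most an integer $\Delta$. Consider a law $\mathsf P(a)\propto\prod_eK_e^{a_e}$ on graphs with these degrees, where all $K_e\ge1$. Multiplying the weights by sender and receiver factors does not change the law, so $\mathsf P_\gamma$ has this form. Put

$$
N=\sum_e\frac{a_e}{K_e},\qquad \Lambda=\frac1m\max_v\sum_{e=uv}K_eM_u .
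$$

The statistic $N$ is a weighted count of weak ties, and $\Lambda$ is the largest average weight at a vertex.

**Theorem 1.** *Fix $\delta\in(0,1/2)$ and let $m\to\infty$. Suppose that*

$$
\mathsf P(N\ge N_0)\ge\tfrac12\quad\text{for some}\quad N_0\ge m^\delta(\Delta^3\sqrt m+\Delta^5\Lambda). \tag{3}
$$

*Let $T=\sum_eZ_ea_e$ be scalar, with $|Z_e|\le1$ and variance $\sigma^2\ge m^{1-\delta/5}$ under $\mathsf P$. Then*

$$
\mathsf E\exp\{h(T-\mathsf ET)/\sigma\}\to e^{h^2/2}\qquad\text{for every real }h.
$$

Section 4.3 shows that neither $\sqrt m$ nor $\Lambda$ in (3) can be replaced by a smaller power.

### 3.2 Consistency and asymptotic normality

Let $\bar d_i,\bar b_j,\bar m$ be the expectations of $d_i,b_j,m$.

**Assumption 1.** We have $p_{ij}\le1-c$ and $c\le\bar d_i,\bar b_j\le\bar\Delta$, where $\bar\Delta\ge1$. For some fixed $\delta>0$,

$$
p_{ij}\ge\epsilon_n\,\bar d_i\bar b_j/\bar m\quad(i\ne j),\qquad \bar\Delta^3\bar m^{-1/2+\delta}\le\epsilon_n\le1 .
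$$

This says that a fraction $\epsilon_n$ of each node's ties may be regarded as formed without reference to the covariates.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) If $\lambda_{\min}(J)\ge\bar m^{1-o(1)}$ whp, then the conditional likelihood has a unique maximizer whp, and*

$$
J^{1/2}(\tilde\gamma-\gamma^*)\Rightarrow N(0,I_p),\qquad J^{-1/2}J(\tilde\gamma)J^{-1/2}\to_p I_p,\qquad 2\log\frac{\mathsf P_{\tilde\gamma}(A)}{\mathsf P_{\gamma^*}(A)}\Rightarrow\chi^2_p .
$$

*(b) The condition on $J$ holds if $\epsilon_n=\bar m^{-o(1)}$ and $\lambda_{\min}(H)\ge\bar m^{1-o(1)}$. If $\epsilon_n\ge c$ and $\lambda_{\min}(H)\ge c\bar m$, then $\|J^{-1}\|=O_p(1/\bar m)$, so $\tilde\gamma$ is $\sqrt{\bar m}$-consistent.*

### 3.3 The efficiency bound

**Assumption 2.** We have $c/n\le p_{ij}\le1-c$, all expected degrees are at most $C$, and $\lambda_{\min}(H)\ge cn$.

For instance, one covariate may indicate an arbitrary bounded-degree graph of close pairs, with coefficient $\log n+O(1)$ and $\nu=-\log n$. Assumption 2 implies Assumption 1 with $\epsilon_n\ge c$. It persists, with other constants, when $\gamma$ and the coordinates of $\eta$ move by bounded amounts.

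Keep $\nu$ at its true value, and let

$$
\Theta_n(r,R)=\{(\eta,\gamma):\|\eta-\eta^*\|_\infty\le r,\ \|\gamma-\gamma^*\|\le R/\sqrt n\}.
$$

**Theorem 3.** *Under Assumption 2, $J=\bar J(\eta^*,\gamma^*)+o_p(n)$. Let $\ell:[0,\infty)\to[0,\infty)$ be bounded, continuous and nondecreasing, and let $\mathcal N\sim N(0,I_p)$. For every $r>0$,*

$$
\lim_{R\to\infty}\liminf_{n\to\infty}\ \inf_{\bar\gamma}\ \sup_{\Theta_n(r,R)}E_{\eta,\gamma}\,\ell\big(\|\bar J(\eta,\gamma)^{1/2}(\bar\gamma-\gamma)\|\big)=E\,\ell(\|\mathcal N\|),
$$

*where the infimum is over all estimators. For every $r$ and $R$, the maximal risk of $\tilde\gamma$ converges to the right side.*

**Remark.** The radius $r$ is arbitrary. So even a statistician who knows every node parameter to within a small fixed error cannot improve on conditioning.

## 4 Examples

### 4.1 Couples

Split the nodes into couples $\{i,i'\}$. Let $Z_{ij}=1\{j=i'\}$, $\eta^*=0$, $\nu=-\log n$ and $\gamma^*=\log n$. Each node names its partner with probability $1/2$, and about one other node on average.

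Zero degrees occur whp, so the likelihood has no finite maximizer. We therefore take the unrestricted MLE to be any maximizer $\hat\gamma$ of the profile likelihood, which is the supremum over $(\nu,\eta)$.

**Theorem 4.** *In this example Assumption 2 holds and $H^{-1}\sim5/n$.*

*(a) There is $c>0$ such that whp every unrestricted MLE satisfies $\hat\gamma>\gamma^*+c$.*

*(b) For every $r>0$,*

$$
\lim_{R\to\infty}\liminf_{n\to\infty}\ \inf_{\bar\gamma}\sup_{\Theta_n(r,R)}nE_{\eta,\gamma}(\bar\gamma-\gamma)^2\ \ge\ 2e\ >\ 5 .
$$

### 4.2 A gravity model

Place the nodes at the points $X_i$ of a $D$-dimensional cubic grid, and use the covariate $-\log\|X_i-X_j\|_1$. Let $\eta$ be bounded, let $\gamma\ge0$ be fixed, and take $e^{-\nu}\asymp\sum_{j\ne1}\|X_1-X_j\|_1^{-\gamma}$. Expected degrees are then of order one. The case $\gamma=D$ is the critical small world of Kleinberg (2000). For $\gamma>D$ the expected number of triangles is of order $n$.

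*The conclusions of Theorem 2(a) hold for $0\le\gamma<3D/2$.* Indeed, $\epsilon_n$ can be taken of order $1$, $1/\log n$ or $n^{1-\gamma/D}$ according as $\gamma<D$, $\gamma=D$ or $\gamma>D$. This gives Assumption 1. It remains to bound $J$, and rescaling the covariate costs only powers of $\log n$.

For $\gamma\le D$, take two opposite corner cubes whose side is one tenth of the grid's. If $i,j$ lie in one and $k,l$ in the other, the unscaled contrast $Z_{ij}+Z_{kl}-Z_{il}-Z_{kj}$ exceeds $1$. Node terms cancel from this contrast. Averaging in (2) gives $H\ge c\epsilon_nn$, and Theorem 2(b) applies.

For $\gamma>D$, apply Lemma 3 below with unit weights on order $n$ disjoint quadruples of consecutive points on a line. Each has contrast $\log3$.

### 4.3 Sharpness of Theorem 1

Let $m$ nodes have degrees $(1,0)$ and $m$ others have degrees $(0,1)$. A graph is then a permutation of $\{1,\dots,m\}$. Weights not specified below equal one.

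First, let $K_{ii}=1+m$ and let $T$ count fixed points. Expand $(1+m)^T$ as a sum over sets of marked fixed points. The total weight with $j$ marks is $m!\,m^j/j!$. So $j$ is Poisson$(m)$ conditioned to be at most $m$, and $T=j+O_p(1)$. Hence $(m-T)/\sqrt m$ has a half-normal limit. Here $\Lambda=2$, $N$ is of order $\sqrt m$, and $\sigma^2\ge cm$.

Second, let $k=\lfloor\sqrt m\rfloor$. Give weight $1+m^2$ to the pairs $(i,i)$ and $(i,i+1\bmod k)$ for $i\le k$, and let $T$ count fixed points among $1,\dots,k$. These pairs form a cycle, which has

$$
\frac{2k}{k+j}\binom{k+j}{2j}\le\frac{2k^{2j}}{(2j)!}
$$

matchings of size $k-j$. In the same expansion, their weight relative to the two perfect matchings of the cycle is at most $1/(2j)!$. So $T$ takes each of the values $0$ and $k$ with probability at least $1/(2\cosh1)$. Here $N$, $\Lambda$ and $\sigma^2$ are all of order $m$.

## 5 Discussion

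In dense networks the node parameters cause a bias that can be corrected at no first-order cost in variance. In sparse clustered networks they can also destroy information. Theorem 3 shows that the loss is exactly $H-\bar J$, the variance of the part of $T$ that the degrees predict nonlinearly.

Three questions remain open. We prove the minimax bound only under Assumption 2, although normality holds more widely. We do not know whether the threshold $3D/2$ in Section 4.2 is necessary, since the examples in Section 4.3 use prescribed degree sequences. Finally, Lemma 1 does not cover a model with an explicit reciprocity parameter.

## 6 Appendix: Proofs for theorems

For complex weights $w_e$ on the edge set $\mathcal E$ of a loopless multigraph, define

$$
P_M(\tau;w)=\sum_{S\subset\mathcal E}\ \prod_{e\in S}w_e\ \prod_v(M_v)_{\deg_Sv}\,\tau^{M_v-\deg_Sv},
$$

where $(x)_k$ is the falling factorial. Write $w^\flat=|w|-\operatorname{Re}w$, and let $1_v$ be the unit vector at $v$.

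**Lemma 1.** *Let $a>0$ and $0\le M_v\le\Delta$. Suppose that $\Delta\sum_{e=uv}M_uw_e^\flat\le a^2$ for every $v$, and that $\operatorname{Re}\tau\ge2a$. Then $P_M\ne0$. If $M_v\ge1$, the ratio $\zeta_v=P_M/P_{M-1_v}$ satisfies*

$$
\operatorname{Re}\zeta_v\ge a,\qquad|\zeta_v|\le|\tau|+\frac{2\Delta}a\sum_{e\ni v}|w_e| .
$$

*Proof.* If $\operatorname{Re}\zeta\ge a$, then $1/\zeta$ lies in the disc with center and radius $1/(2a)$. Hence

$$
\operatorname{Re}(w/\zeta)\ge-w^\flat/(2a). \tag{4}
$$

We use induction on $\|M\|_1$, for all edge sets at once, starting from $P_0=1$. A superscript $e$ means that $e$ is deleted. Put $M'=M-1_v$. The identity $(x)_k=(x-1)_k+k(x-1)_{k-1}$ gives

$$
P_M=\tau P_{M'}+\sum_{e=uv}w_eM_uP^e_{M'-1_u}. \tag{5}
$$

Splitting the sum according to whether $e\in S$ gives

$$
P_{M'}=P^e_{M'}+w_eM_uM'_vP^e_{M'-1_u-1_v}.
$$

Terms with a zero coefficient are omitted. For $M_u\ge1$, divide the last identity by $P^e_{M'-1_u}$. By induction and (4), the ratio $\zeta_e=P_{M'}/P^e_{M'-1_u}$ has real part at least $a-\Delta M_uw_e^\flat/(2a)\ge a/2$.

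By (5), $\zeta_v=\tau+\sum_eM_uw_e/\zeta_e$. This gives the bound on $|\zeta_v|$. Using (4) with $a/2$, we also get $\operatorname{Re}\zeta_v\ge2a-\sum_eM_uw_e^\flat/a\ge a$. ∎

**Lemma 2.** *Let $X_m$ be centered, with $|X_m|\le m^2$ and variance at most one. Suppose that $Ee^{zX_m}\ne0$ for $|z|<m^c$. Then $\log Ee^{zX_m}-z^2\operatorname{Var}(X_m)/2\to0$ locally uniformly on $\mathbb C$.*

*Proof.* Write the logarithm as $\sum_jc_jz^j$. Its real part is at most $m^{2+c}$ on the disc, so Carathéodory's inequality gives $|c_j|\le2m^{2+c-jc}$. The sum of the terms beyond a fixed index $j_0$ therefore tends to zero locally uniformly.

Suppose that $\max_{3\le j\le j_0}|c_j|$ does not tend to zero, and let $\lambda=\max(1,\max_{3\le j\le j_0}|c_j|^{1/j})$. Along a subsequence, the characteristic function of $X_m/\lambda$ converges to the exponential of a polynomial of degree at least three. By Marcinkiewicz's theorem no characteristic function has this form. This contradicts Lévy's continuity theorem. ∎

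### 6.1 Proof of Theorem 1

We prove a slightly stronger statement, which is needed again for Theorem 3. Condition (3) and $N\le m$ give $\Delta\le m^{1/6}$ and $\Lambda\le m$. Hence $K_e\le m^2$ whenever both ends of $e$ have positive degree.

Let $\omega\ge m^{-\delta/4}$ be small, and put

$$
\vartheta=\frac{\omega}{\Delta^2},\qquad Z'_e=\frac{Z_eK_e}{K_e-\vartheta},\qquad w_e(\theta)=(K_e-\vartheta)e^{\theta Z'_e},
$$

$$
f(t,\theta)=-t+\log P_M\big(\sqrt{\vartheta t};w(\theta)\big).
$$

Let $t_0$ maximize $f(\cdot,0)$ on $[0,\infty)$. Put $\mu=f_\theta(t_0,0)$ and $\sigma_+^2=\max(\sigma^2,m\omega^{4/5})$.

**Proposition 1.** *Assume (3) and $|Z_e|\le1$. Along any sequence of problems with $\omega\to0$, we have $t_0\ge\vartheta N_0/4$ eventually, $\mathsf ET=\mu+o(\sigma_+)$, and*

$$
\mathsf Ee^{h(T-\mathsf ET)/\sigma_+}=e^{h^2\sigma^2/(2\sigma_+^2)}+o(1)\qquad(h\in\mathbb R).
$$

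Theorem 1 is the case $\omega=m^{-\delta/4}$.

*Proof.* **Step 1: zeros.** We have $|Z'_e|\le2$. For complex $|\theta|\le1/4$ this gives $w_e^\flat\le4K_e(\operatorname{Im}\theta)^2$. The polynomial $P_M$ is even and monic of degree $2m$ in $\tau$. By Lemma 1 its roots $\pm\tau_j$ satisfy

$$
(\operatorname{Re}\tau_j)^2\le16\Delta\Lambda m(\operatorname{Im}\theta)^2. \tag{6}
$$

Write $P_M(\sqrt{\vartheta t})=\vartheta^m\prod_{j=1}^m(t+r_j)$, where $r_j=-\tau_j^2/\vartheta$. For real $\theta$ all $r_j$ are nonnegative, so $f$ is strictly concave in $t>0$.

**Step 2: an auxiliary model.** Let $\theta$ be real with $|\theta|\le1/4$. Then $1/4\le w_e\le2m^2$ on all usable pairs. Give each vertex $M_v$ labeled stubs. A *configuration* matches sender stubs with receiver stubs and declares each link weak or ordinary. The ordinary links must form a loopless simple digraph. A weak link has weight $\vartheta$, and an ordinary link has weight $w_e(\theta)$.

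Once the ordinary links are placed, the $k$ weak links can be placed in $k!=\int_0^\infty t^ke^{-t}dt$ ways. The total weight is therefore

$$
W(\theta)=\int_0^\infty e^{f(t,\theta)}\,dt. \tag{7}
$$

Let $\mathsf Q_\theta$ draw a configuration in proportion to its weight, and then draw $t$ from Gamma$(k+1,1)$. The marginal density of $t$ is $e^f/W$.

Call a weak link *bad* if it is a loop or is parallel to another link. Call a configuration *good* if it has no bad link. The good configurations have total weight

$$
W^{\rm good}=\prod_vM_v!\ \sum_a\prod_e(\vartheta+w_e(\theta))^{a_e},\qquad \vartheta+w_e(\theta)=K_ee^{\theta Z_e+O(\vartheta\theta^2)}. \tag{8}
$$

Let $W_k$ be the weight of the configurations with $k$ weak links, and $W_k^{\rm bad}$ the weight of those that are not good. In each of the latter, fix a bad link $i\to j$. Call a link $i'\to j'$ admissible if neither $(i,j')$ nor $(i',j)$ is a loop or already carries a link. At most $4\Delta^2$ links are inadmissible.

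Suppose that $k\ge8\Delta^2$. Choose an admissible weak link, in at least $k/2$ ways, and exchange the two heads. Declare $i\to j'$ weak and $i'\to j$ ordinary. The weight is multiplied by at least $1/(4\vartheta)$. To reverse the move, one chooses the weak link $i\to j'$, and then a link whose head is $i$ or an out-neighbor of $i$. There are at most $2k\Delta^2$ choices. Thus

$$
W_k^{\rm bad}\le16\omega W_{k-1}\qquad(k\ge8\Delta^2).
$$

For arbitrary $k$, use any one admissible link and declare both new links ordinary. The weight is multiplied by at least $1/(16m^2)$, and each image has at most $2m^2$ preimages. Thus $W_k^{\rm bad}\le32m^4(W_{k-1}+W_{k-2})$. By induction, $\sum_{j\le k}W_j\le(65m^4)^kW^{\rm good}$.

Summing these bounds over $k$ gives

$$
\mathsf Q_\theta(\text{good})\ge m^{-50\Delta^2},\qquad \mathsf Q_\theta(\text{not good})\le16\omega+\mathsf Q_\theta(k<8\Delta^2). \tag{9}
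$$

**Step 3: the mode is large.** Let $\theta=0$ and $t_1=\vartheta N_0/4$. By (3), $m^{3\delta/4}\Delta\sqrt m/4\le t_1\le m$. Given that the configuration is good, its graph has law $\mathsf P$, and the edges are weak independently with probabilities $\vartheta/K_e$. By (3), (9) and Chebyshev's inequality,

$$
\mathsf Q_0(t\ge2t_1)\ge m^{-50\Delta^2}/3 .
$$

Since $1+f_t=\sum_j(t+r_j)^{-1}$, the Cauchy–Schwarz inequality gives

$$
-f_{tt}=\sum_j(t+r_j)^{-2}\ge(1+f_t)^2/m. \tag{10}
$$

Suppose that $t_0\le t_1$. Integrating (10) gives $f_t(t_1+y,0)\le-y/(m+y)$ for $y\ge0$. By concavity, $f(t+t_1,0)-f(t,0)\le-t_1^2/(4m)$ for all $t\ge t_1$. Then

$$
\mathsf Q_0(t\ge2t_1)\le\exp(-m^{3\delta/2}\Delta^2/64),
$$

a contradiction. Hence $t_0>t_1$ and $f_t(t_0,0)=0$. By (10), the width $s=(-f_{tt}(t_0,0))^{-1/2}$ satisfies $s\le\sqrt m=o(t_0)$.

**Step 4: a quadratic expansion.** Consider the complex polydisc $|t-t_0|<t_0/3$, $|\theta|<m^{\delta/5-1/2}$. By (3), $\vartheta t_0\ge m^{\delta/2}\Delta\Lambda/4$. Write $\tau_j/\sqrt\vartheta=x_j+iy_j$. Then (6) gives $x_j^2=o(t_0)$ uniformly, and so

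$$
t+r_j=(t_0+y_j^2)(1+z_j),\qquad|z_j|\le1/2 .
$$

It follows that $f$ is analytic on the polydisc, and that $-f_{tt}=\sum_j(t+r_j)^{-2}$ has positive real part there. By the Schwarz lemma, $-s^2f_{tt}\to1$ uniformly on concentric polydiscs of relative size $o(1)$.

Put $\tilde\sigma^2=f_{\theta\theta}+s^2f_{t\theta}^2$, evaluated at $(t_0,0)$, and let $\sigma_*=\max(\sigma_+,\tilde\sigma)$. Define

$$
F(x,h)=f(t_0+sx,h/\sigma_*)-f(t_0,0)-\mu h/\sigma_* .
$$

Since $\sigma_*\ge m^{1/2-\delta/10}$, this function is analytic for $|x|<t_0/(3s)$ and $|h|<m^{\delta/10}$. Moreover $F_{xx}\to-1$ locally uniformly on $\mathbb C^2$. Therefore

$$
F(x,h)=F_0(h)+xF_1(h)-x^2/2+o(1),
$$

where $F_0=F(0,\cdot)$ and $F_1=F_x(0,\cdot)$. The derivatives of the remainder also tend to zero.

Consider the law on sets $S$ given by the terms of $P_M(\sqrt{\vartheta t_0};w(0))$. Under this law, $F_0$ is the cumulant function of $(\sum_{e\in S}Z'_e-\mu)/\sigma_*$. By Lemma 2, $F_0(h)=F_0''(0)h^2/2+o(1)$, with $F_0''(0)\le1$.

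For real $x$, the function $F(x,\cdot)$ is convex on the real line. Hence $1+xF_1''(h)\ge-o(1)$ for every fixed real $x$, uniformly for bounded real $h$. Taking $|x|$ large shows that $F_1''\to0$. Since $F_1(0)=0$, we obtain $F_1(h)=F_1'(0)h+o(1)$.

Thus $F$ is asymptotically quadratic on $\mathbb R^2$, and $F_0''(0)+F_1'(0)^2=\tilde\sigma^2/\sigma_*^2$. Concavity in $x$ gives uniform exponential tails, so we may integrate in (7). For $\theta=h/\sigma_*$,

$$
W(\theta)/W(0)=\exp\{\mu\theta+\theta^2\tilde\sigma^2/2+o(1)\}.
$$

Also $t=t_0+O_p(s)$ under $\mathsf Q_\theta$. As $t_0/\Delta^2\to\infty$, this implies $\mathsf Q_\theta(k<8\Delta^2)\to0$.

**Step 5: conclusion.** By (9), $W^{\rm good}\sim W$. The total error in the exponent of (8) is $O(m\vartheta\theta^2)=O(\omega^{1/5})$. Hence

$$
\mathsf Ee^{h(T-\mu)/\sigma_*}=\exp\{h^2\tilde\sigma^2/(2\sigma_*^2)\}+o(1).
$$

Convergence of moment generating functions along subsequences implies convergence of moments. So $\mathsf ET-\mu=o(\sigma_*)$ and $\sigma^2-\tilde\sigma^2=o(\sigma_*^2)$. The second relation gives $\sigma_*\sim\sigma_+$, which completes the proof. ∎

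### 6.2 Proof of Theorem 2

*Part (a).* Take

$$
K_{ij}=\frac{p_{ij}}{1-p_{ij}}\cdot\frac{\bar m}{\epsilon_n\bar d_i\bar b_j}\ge1 .
$$

Chernoff's inequality shows that whp $m\sim\bar m$ and every degree is at most $\log n$ times its mean. Then $\Delta=O(\bar\Delta\log n)$ and $\Lambda=O(\epsilon_n^{-1}\log n)$. The statistic $N$ has mean at least $c\epsilon_n\bar m$ and variance at most its mean. So $N\ge c\epsilon_n\bar m/2$ whp, and whp $M$ satisfies (3) with $\delta/2$ in place of $\delta$.

Along any sequence of such $M$ on which the bound for $J$ holds, apply Theorem 1 to linear combinations of $T$. It gives

$$
\psi_M(\gamma^*+J^{-1/2}h)-\psi_M(\gamma^*)-h^\top J^{-1/2}g_{\gamma^*}\to\|h\|^2/2. \tag{11}
$$

These are cumulant functions, so the convergence is locally uniform, together with all derivatives. Hence $\mathcal S=J^{-1/2}(T-g_{\gamma^*})\Rightarrow N(0,I_p)$. The concave conditional log-likelihood ratio equals $h^\top\mathcal S-\|h\|^2/2+o(1)$ on compact sets. Its maximizer is therefore $\mathcal S+o_p(1)$, and all three assertions follow.

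For part (b) we need a lemma. For a quadruple $q=(i,j,k,l)$ of distinct nodes, put

$$
q^+=\{ij,kl\},\qquad q^-=\{il,kj\},\qquad Z_q=Z_{ij}+Z_{kl}-Z_{il}-Z_{kj}.
$$

**Lemma 3.** *Assume $p_e\le1-c$. Let $B\ge1$ and $c_q\ge0$ satisfy*

$$
\sum_{q:\,e\in q^+\cup q^-}c_q\le Bp_e,\qquad c_q\le B^2\min(p_{ij}p_{kl},\,p_{il}p_{kj}).
$$

*Let $\lambda$ be the least eigenvalue of $\Sigma=\sum_qc_qZ_qZ_q^\top$. If $B^3\bar m=o(\lambda^2)$, then $\|J^{-1}\|=O_p(B^3\bar m/\lambda^2)$.*

*Proof.* Let $\chi_q^\pm$ be the indicator that $q^\pm$ is present and $q^\mp$ is absent, divided by its probability. We claim that for bounded coefficients $\phi_q$,

$$
\operatorname{Var}\sum_qc_q\phi_q\chi_q^\pm\le CB^3\bar m .
$$

By the Efron–Stein inequality it suffices to show that flipping one edge $e$ changes the sum by at most $CB^{3/2}$ in $L^2$. By symmetry consider the plus sign.

The quadruples with $e\in q^+$ contribute at most a sum of independent nonnegative terms, with total mean $O(B)$ and each term $O(B^2)$. Its second moment is $O(B^3)$.

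Those with $e=il\in q^-$ contribute at most a constant times $\sum_{j,k}c_qa_{ij}a_{kl}/(p_{ij}p_{kl})$. Its second moment is at most

$$
\Big(\sum_{j,k}c_q\Big)^2+\sum_j\frac{(\sum_kc_q)^2}{p_{ij}}+\sum_k\frac{(\sum_jc_q)^2}{p_{kl}}+\sum_{j,k}\frac{c_q^2}{p_{ij}p_{kl}}\le4B^3 .
$$

The case $e=kj$ is the same. This proves the claim.

Let $Y=\sum_qc_qZ_q(\chi_q^+-\chi_q^-)$. Replacing $q^+$ by $q^-$ preserves $M$ and lowers $T$ by $Z_q$. Hence $E(Y\mid M)=0$, and

$$
E(TY^\top\mid M)=E\Big(\sum_qc_qZ_qZ_q^\top\chi_q^+\Bigm|M\Big)=\Sigma+o_p(\lambda).
$$

Also $E(\|Y\|^2\mid M)=O_p(B^3\bar m)$. The conditional Cauchy–Schwarz inequality finishes the proof. ∎

*Part (b).* The weights $c_q=p_{ij}\bar d_k\bar b_l/\bar m^2$ satisfy the conditions of Lemma 3 with $B=C/\epsilon_n$. For fixed $k\ne l$, the number $x^\top Z_q$ has the form of a residual in (2). The pairs $(i,j)$ that meet $\{k,l\}$ have total probability at most $4\bar\Delta$. Therefore

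$$
\Sigma\succeq(1-\bar\Delta/\bar m)H-C\bar\Delta I_p,
$$

and Lemma 3 gives both assertions. ∎

### 6.3 Proof of Theorem 3

We construct priors on $\eta$ under which the law of $M$ hardly depends on $\gamma$. The first task is to approximate $g_\gamma$ by a *local sum*, that is, a function

$$
G(M)=\sum_Ic_I\prod_{v\in I}\phi_{I,v}(M_v).
$$

Here $I$ runs over a list of nonempty vertex sets of bounded size, $\max_v\sum_{I\ni v}|c_I|$ is bounded, and the $\phi_{I,v}$ belong to a finite set of bounded functions. The bounds and the finite set must not depend on $n$.

For an integer $L\ge2$, let $C_L$ denote a quantity of the form $CL^C$. "Lipschitz" refers to the $\ell_1$ distance on $\{0,\dots,L\}^V$. For $e=uv$ write $\nabla_e\Gamma(M)=\Gamma(M)-\Gamma(M-1_u-1_v)$.

**Lemma 4.** *Let $x_e\ge0$ satisfy $\sum_{e\ni v}x_e\le C_L$. For $M\in\{0,\dots,L\}^V$ and $\boldsymbol\theta=(\theta_e)$, put $\Phi_M(\boldsymbol\theta)=\log P_M(1;(x_ee^{\theta_e}))$.*

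*(i) For $\|\boldsymbol\theta\|_\infty\le1/C_L$, the derivatives of $\Phi_M$ of orders one to three, in directions of sup-norm at most $C_L$, are $C_L$-Lipschitz in $M$.*

*Let $\Gamma(M)$ be such a first derivative at $\boldsymbol\theta=0$.*

*(ii) If $M^0\le M^1$ and a graph $S$ has degrees at most $M^0$, then*

$$
\sum_{e\in S}|\nabla_e\Gamma(M^1)-\nabla_e\Gamma(M^0)|\le C_L\|M^1-M^0\|_1 .
$$

*(iii) For every $\varepsilon>0$ there is a local sum $G$ such that $\Gamma-G$ is $\varepsilon$-Lipschitz.*

*Proof.* Choose $\rho=1/C_L$ small enough. Then Lemma 1, with $a=1/2$, applies to the weights $sx_ee^{\theta_e}$ whenever $|\theta_e|\le\rho$ and the complex number $s$ is within $\rho$ of $[0,1]$. It still applies if we add, for each $e\in S$, a parallel edge with complex weight $|z_e|\le\rho$. On this region $\log\zeta_v$ is analytic and bounded by $C_L$. Cauchy's estimates give (i).

For (ii), by telescoping we may take $M^1=M$ and $M^0=M-1_o$ for a vertex $o$. At most $L$ edges of $S$ contain $o$, and (i) covers them. For any other $e=uv\in S$,

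$$
\partial_{z_e}\log\zeta_o\big|_{z=0}=M_uM_v(R_e^1-R_e^0),\qquad R_e^j=P_{M^j-1_u-1_v}/P_{M^j}.
$$

An analytic function bounded by $C_L$ on a polydisc of radius $\rho$ has a gradient of $\ell_1$ norm at most $C_L/\rho$ at the center. Also $1/C_L\le|R_e^j|\le4$ by Lemma 1. Hence $\sum_e|R^1_e/R^0_e-1|\le C_L$ for all complex $\|\boldsymbol\theta\|_\infty\le\rho$. Cauchy's formula, in the direction defining $\Gamma$, now gives $\sum_e|\partial\log(R^1_e/R^0_e)|\le C_L$. This is (ii).

For (iii), map the unit disc conformally onto the $\rho$-neighborhood of $[0,1]$, fixing $0$ and preserving the real axis. Truncating Taylor series on the disc gives real numbers $b_0,\dots,b_k$, independent of $n$, such that

$$
\Big|F(1)-\sum_{j\le k}b_jF^{(j)}(0)\Big|\le\varepsilon
$$

for every analytic $F$ bounded by $C_L$ on that neighborhood. Let $\Gamma_s$ be $\Gamma$ with $x$ replaced by $sx$, and set $G=\sum_jb_j\partial_s^j\Gamma_s|_{s=0}$. Taking $F(s)=\Gamma_s(M)-\Gamma_s(M-1_v)$ shows that $\Gamma-G$ is $\varepsilon$-Lipschitz.

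It remains to see that $G$ is local. The polynomial $P_M$ factors over connected components. So a monomial in the edge weights occurs in $\log P_M$ only if its edges form a connected multigraph. Its coefficient is a polynomial in the $M_v$ at the vertices of that multigraph, determined by the isomorphism type. Finally, the connected multigraphs with $j$ edges through a given vertex have total $x$-weight at most $j!\,C_L^j$. ∎

**Lemma 5.** *Under Assumption 2, for every $\varepsilon>0$ there are $r_0>0$ and a vector $G$ of local sums such that, for large $n$,*

$$
\operatorname{tr}\operatorname{Var}_{\eta,\gamma}\big(g_\gamma(M)-G(M)\big)\le C\varepsilon^2n
$$

*whenever $\|\eta-\eta^*\|_\infty\le r_0$ and $\|\gamma-\gamma^*\|\le r_0$. The constant $C$ does not depend on $\varepsilon$.*

*Proof.* We treat one coordinate of $T$, along an arbitrary sequence of parameters in the neighborhood, with $r_0\le1$. We choose $L$ large, then $r_0$ small, and then let $n\to\infty$. We use the Efron–Stein inequality in the form

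$$
\operatorname{Var}F\le E\sum_{e\in A}\big(F(A)-F(A-e)\big)^2. \tag{12}
$$

If flipping one edge changes $F$ by $O(1)$, then $\operatorname{Var}F=O(n)$. Applying (12) to $(F-EF)^2$ shows that the fourth central moment is $O(n^2)$.

**Step 1: truncation.** Delete all edges that meet a vertex of degree above $L$. Let $U$ be the number deleted, $A^L$ the remaining graph, and $M^L$ its degrees. Put $M'_v=M_v1\{M_v\le L\}$. Then $M^L\le M'$ and $\|M'-M^L\|_1\le U$.

Flipping one edge changes $U$, $M^L$, $M'$ and $T(A^L)$ by $O(L)$. Since $P(M_v=i)\le C^i/i!$, we have $EU\le nC^L/L!$. Given $M$ and the deleted edges, $A^L$ has the law $\mathsf P_\gamma$ for the degrees $M^L$.

Take $K_{ij}=C_1n\exp(\nu+\alpha_i^*+\beta_j^*+Z_{ij}^\top\gamma)$, with $C_1$ so large that $K_{ij}\ge1$. Then $\sum_{e\ni v}K_e\le Cn$. For large $L$, whp $N(A^L)\ge N(A)-U\ge cn$. So Proposition 1 applies to $M^L$ with $\Delta=L$, $\omega=1/L$, $\delta=1/4$ and $N_0=cn$. Its error terms are uniform, because it holds along every sequence. For large $L$ it gives, whp,

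$$
|g_\gamma(M^L)-\mu(M^L)|\le\varepsilon\big(\sigma(M^L)+\sqrt n\big),\qquad n/C_L\le t_0(M^L)\le Ln. \tag{13}
$$

Moreover $E\sigma^2(M^L)\le\operatorname{Var}T\le Cn$.

**Step 2: linearizing the mode.** Let $\bar t$ be a median of $t_0(M^L)$ under $(\eta^*,\gamma^*)$, and put $x_e=(K_e-\vartheta)/(\vartheta\bar t)$. Then $\sum_{e\ni v}x_e\le C_L$. The function $\varphi(y,\theta)=f(\bar te^{-y},\theta)$ equals

$$
-\bar te^{-y}+\tfrac12\|M\|_1\log(\vartheta\bar te^{-y})+\Phi_M\big((y+\theta Z'_e)_e\big).
$$

This formula makes sense for all $M\in\{0,\dots,L\}^V$. Evaluate it at $M^L$, and let $\bar\varphi=E\varphi$. By Lemma 4(i), near the origin the derivatives of $\varphi$ of orders one to three are bounded by $C_Ln$ and have standard deviation $O(\sqrt n)$.

At $(\eta^*,\gamma^*)$, the variable $\varphi_y(0,0)$ has median zero. Hence $\bar\varphi_y(0,0)=O(\sqrt n)$, and (10) gives $\bar\varphi_{yy}(0,0)\le-n/C_L$.

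Now move the parameter within the neighborhood. The two graphs can be coupled so that they differ in $O(r_0n)$ edges on average, and $\log x_e$ and $Z'_e$ change by $O(r_0)$. By Lemma 4(i), the first and second derivatives of $\bar\varphi$ change by at most $C_Lr_0n$. So for small $r_0$ there is $|\bar y|\le C_Lr_0$ with $\bar\varphi_y(\bar y,0)=0$.

Expand at $(\bar y,0)$. The unique root of $\varphi_y(\cdot,0)$ is $\bar y-\varphi_y/\bar\varphi_{yy}+O_p(1/n)$. Therefore

$$
\mu(M^L)=\Gamma(M^L)+O_p(1),\qquad\Gamma=\varphi_\theta+\kappa\varphi_y,\qquad\kappa=-\bar\varphi_{y\theta}/\bar\varphi_{yy}, \tag{14}
$$

with all derivatives taken at $(\bar y,0)$. Here $|\kappa|\le C_L$. Up to an affine function of $\|M\|_1$, $\Gamma$ is a function of the kind treated in Lemma 4. Let $\Gamma^*$ be its version at $(\eta^*,\gamma^*)$. Since $\kappa$ moves by at most $C_Lr_0$, Lemma 4(i) shows that $\Gamma-\Gamma^*$ is $C_Lr_0$-Lipschitz.

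**Step 3: removing the truncation.** Put

$$
X=g_\gamma(M^L)-\Gamma(M^L),\qquad F=T(A)-T(A^L)+\Gamma(M^L)-\Gamma(M').
$$

Then $g_\gamma(M)-\Gamma(M')=E(X+F\mid M)$.

Since $g_\gamma(M^L)$ is a conditional expectation of $T(A^L)$, the fourth central moment of $X$ is $O(n^2)$. Together with (13) and (14), this gives $EX^2\le C\varepsilon^2n$ for large $n$.

Apply (12) to $F$. Each of the $U$ deleted edges contributes at most $C_L$. For $e\in A^L$ the increment is $\nabla_e\Gamma(M^L)-\nabla_e\Gamma(M')$. By Lemma 4(i) and (ii), the squares of these increments sum to at most $C_LU$. Thus, for large $L$,

$$
\operatorname{Var}F\le C_L\,nC^L/L!\le\varepsilon^2n .
$$

Finally, choose $G$ by Lemma 4(iii), and then $r_0$, so that $\Gamma^*-G$ and $\Gamma-\Gamma^*$ are both $(\varepsilon/L)$-Lipschitz. By (12), $\operatorname{Var}(\Gamma(M')-G(M'))\le C\varepsilon^2n$. The function $M\mapsto G(M')$ is the required local sum. ∎

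**Lemma 6.** *Let Assumption 2 hold, fix $r,R,\varepsilon>0$, and put $\gamma_h=\gamma^*+h/\sqrt n$. There are priors $\Pi_h$ on $\{\|\eta-\eta^*\|_\infty\le r\}$ with the following property. If $\mathbb P_h=\int P_{\eta,\gamma_h}\,\Pi_h(d\eta)$, then for large $n$ and all $\|h\|\le R$, the laws of $M$ under $\mathbb P_h$ and $\mathbb P_0$ are within $CR\varepsilon$ in total variation.*

*Proof.* Take $G$ and $r_0$ from Lemma 5. We may assume $r\le r_0$. Write $\xi=\eta-\eta^*\in[-r,r]^V$. Choose $C_0\ge2$ with $\operatorname{Var}_{\eta,\gamma}(M)\preceq C_0I$ throughout the unit neighborhood. For a vector $\Psi(\xi)$ specified below, define

$$
\Pi_h(d\xi)\propto\prod_{i\ne j}\big(1+e^{\pi_{ij}(\eta,\gamma_h)}\big)\,\exp\big\{-C_0\|\xi\|^2-h^\top\Psi(\xi)/\sqrt n\big\}\,d\xi .
$$

The first factor cancels the normalizing constant of the likelihood. So under $\mathbb P_0$ the $\xi_v$ are independent given $M$, with densities proportional to $\exp(M_v\xi_v-C_0\xi_v^2)$.

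**Step 1: choice of $\Psi$.** For a polynomial $Q$, let $\mathcal KQ(i)=\mathbb E_0(Q(\xi_v)\mid M_v=i)$. For $1<k<\infty$, the functions $\mathcal KQ$ are dense in $L^k$ of the measure with masses $C^i/i!$.

To see this, suppose that a dual element $(u_i)$ annihilates all of them. Let $z_i=\int_{-r}^re^{ix-C_0x^2}dx$, so that $z_i\ge z_0$. The series $\sum_iu_iC^ie^{ix}/(i!\,z_i)$ converges for all $x$ by Hölder's inequality. It is orthogonal to all polynomials under the weight $e^{-C_0x^2}$ on $[-r,r]$, so it vanishes there. As it is a power series in $e^x$, all $u_i$ vanish.

Form $\Psi$ from $G$ by replacing each factor $\phi(M_v)$ by $Q_\phi(\xi_v)$, where $\mathcal KQ_\phi$ is close to $\phi$ in $L^k$ and $k=2\max|I|$. Then $\mathbb E_0(\Psi\mid M)$ is $G$ with each $\phi$ replaced by $\mathcal KQ_\phi$.

The bound $P(M_v=i)\le C^i/i!$ persists, with a larger $C$, when one edge is fixed. By Hölder's inequality, the effect of flipping one edge on $G-\mathbb E_0(\Psi\mid M)$ can therefore be made uniformly small in $L^2$. By the Efron–Stein inequality we can arrange that

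$$
\operatorname{tr}\operatorname{Var}_{\eta,\gamma}\big(G-\mathbb E_0(\Psi\mid M)\big)\le\varepsilon^2n \tag{15}
$$

throughout the neighborhood.

**Step 2: the tilted posterior mean.** Under $\mathbb P_0(\cdot\mid M)$, a joint cumulant of terms of $\Psi$ vanishes unless their sets $I$ form a connected family. So each cumulant of $\Psi$ of fixed order is $O(n)$, uniformly in $M$. Also $\Psi$ has bounded differences in the independent $\xi_v$, so after centering $\Psi/\sqrt n$ is uniformly sub-Gaussian. Its cumulant function is therefore quadratic up to $o(1)$, together with derivatives. This gives, uniformly in $M$ and $\|h\|\le R$,

$$
\mathbb E_h(\Psi\mid M)=\mathbb E_0(\Psi\mid M)-\operatorname{Var}_0(\Psi\mid M)\,h/\sqrt n+o(\sqrt n). \tag{16}
$$

Changing one $M_v$ changes $\operatorname{Var}_0(\Psi\mid M)$ by $O(1)$. By (12), the middle term of (16) has variance $O(1)$ under each $P_{\eta,\gamma}$.

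**Step 3: variances under the mixture.** The Hessians of the coordinates of $\Psi$ have bounded absolute row sums. So for large $n$ the negative log-density of $\Pi_h$ has Hessian at least $I$ on the cube. The Brascamp–Lieb (1976) inequality then gives $\operatorname{Var}_{\Pi_h}u\le\int\|\nabla u\|^2d\Pi_h$ for smooth $u$.

For a statistic $F(A)$, take $u=E_{\eta,\gamma_h}F$. Then $\|\nabla u\|^2=\|\operatorname{Cov}_{\eta,\gamma_h}(F,M)\|^2\le C_0\operatorname{Var}_{\eta,\gamma_h}F$. Hence

$$
\operatorname{Var}_{\mathbb P_h}F\le(1+C_0)\sup_\eta\operatorname{Var}_{\eta,\gamma_h}F. \tag{17}
$$

**Step 4: the score of the degrees.** The score in $h$ of the law of $M$ under $\mathbb P_h$ is the centered version of

$$
n^{-1/2}\{g_{\gamma_h}(M)-\mathbb E_h(\Psi\mid M)\}.
$$

By Lemma 5 and (15)–(17), its $L^2$ norm is at most $C\varepsilon$ for large $n$. Integrating along the segment from $0$ to $h$ gives the result. ∎

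*Proof of Theorem 3.* By Theorem 2(b) and $\bar J\preceq H$, both $J/n$ and $nJ^{-1}$ are tight. By (11),

$$
g_{\gamma_h}-g_{\gamma^*}=Jh/\sqrt n+o_p(\sqrt n),\qquad J(\gamma_h)=J+o_p(n).
$$

Apply Lemma 5 at $\gamma^*$ and at $\gamma_h$, with $\eta=\eta^*$. The likelihood ratio between these two laws has a bounded second moment. So under the true law, $g_{\gamma_h}-g_{\gamma^*}$ is within $C\varepsilon\sqrt n$ of a constant in $L^1$. Since $\varepsilon$ is arbitrary, $J/n$ is within $o_p(1)$ of a nonrandom matrix. As $E\|J\|^2\le E\|T-ET\|^4=O(n^2)$, we conclude that $J=\bar J+o_p(n)$.

These statements hold along every parameter sequence in $\Theta_n(r,R)$, and hence uniformly. With Theorem 2, they show that the maximal risk of $\tilde\gamma$ tends to $E\ell(\|\mathcal N\|)$. They also show that whp the eigenvalues of $J(\gamma^*)/n$ lie in a fixed compact subset of $(0,\infty)$. Finally, replacing $\bar J(\eta,\gamma)$ by $J(\gamma^*)$ in the loss changes the risk of any estimator by $o(1)$.

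For the lower bound, draw $h$ uniformly from the ball of radius $R$, and then draw $\eta$ from $\Pi_h$. By Lemma 6, at a cost $O(R\varepsilon)$ in Bayes risk, we may instead draw $M$ from $\mathbb P_0$ independently of $h$, and then draw $A$ from $\mathsf P_{\gamma_h}$.

By (11), the posterior of $h$ is then, up to $o_p(1)$ in total variation, a normal law with covariance $nJ^{-1}$ restricted to the ball. Its center is $h+O_p(1)$. So the restriction is negligible when $n\to\infty$ and then $R\to\infty$. By Anderson's inequality, shifting a standard normal vector cannot decrease the expectation of $\ell(\|\cdot\|)$. The limiting Bayes risk of any estimator is therefore at least

$$
E\ell(\|\mathcal N\|)-O(R\varepsilon)-o_{R\to\infty}(1).
$$

Let $\varepsilon\to0$ and then $R\to\infty$. ∎

### 6.4 Proof of Theorem 4

By symmetry and convexity, constant node terms minimize (2). Hence

$$
H/n\to\min_z\{(1-z)^2/4+z^2\}=1/5,
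$$

and Assumption 2 holds. The triple $(a_{ii'},d_i,b_{i'})$ converges in law to $(B,d,b)=(B,B+Y,B+Y')$. Here $B$ is Bernoulli$(1/2)$, $Y$ and $Y'$ are Poisson$(1)$, and the three are independent. Bayes' formula gives

$$
E(B\mid d,b)=\frac{db}{1+db},\qquad E(B\mid d)=\frac d{1+d}.
$$

*Part (a).* Let $\hat p$ be a limit of fitted probabilities along a maximizing sequence with $\gamma=\hat\gamma$. The log-likelihood has a bounded Hessian, so its gradient tends to zero along that sequence. Thus $\hat p$ has the observed degrees, and $\sum_i\hat p_{ii'}=T$.

Fix $i$, and put $j=i'$ and $x=\hat p_{ij}$. For each non-partner pair $(k,l)$ avoiding $i$ and $j$, model (1) gives

$$
x\,\hat p_{kl}(1-\hat p_{il})(1-\hat p_{kj})=e^{\hat\gamma}(1-x)(1-\hat p_{kl})\,\hat p_{il}\,\hat p_{kj}.
$$

Sum over these pairs, and let $\Delta$ be the largest degree. We obtain

$$
x\,(m-T-4\Delta-2\Delta^2)\le e^{\hat\gamma}(1-x)(d_i-x)(b_j-x).
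$$

The bracket on the left is $n+o_p(n)$.

For $db\ge1$, let $x_c(d,b)$ be the root in $[0,1]$ of $x=e^{2c}(1-x)(d-x)(b-x)$. For $db=0$, let $x_c=0$. Then whp $\hat\gamma\le\log n+c$ implies

$$
T\le\sum_ix_c(d_i,b_{i'}).
$$

When $db\ge1$ we have $x_0/(1-x_0)<db$. Hence $Ex_0(d,b)<EB=1/2$, and by continuity $Ex_c(d,b)<1/2$ for some $c>0$. By (12), the sum above equals $nEx_c(d,b)+o_p(n)$, whereas $T/n\to_p1/2$. So whp no maximizer satisfies $\hat\gamma\le\log n+c$.

*Part (b).* The rows of $A$ are independent. Uniformly on $\Theta_n(r,R)$,

$$
\frac{\bar J}n\le\frac1n\sum_i\operatorname{Var}\Big(a_{ii'}-\frac{d_i}{1+d_i}\Big)=E\operatorname{Var}(B\mid d)+O(r)+o(1).
$$

Since $P(d=k)=(1+k)/(2e\,k!)$,

$$
E\operatorname{Var}(B\mid d)=\frac1{2e}\sum_{k\ge0}\frac k{(k+1)!}=\frac1{2e}.
$$

Apply Theorem 3 with $\ell(x)=\min(x^2,L)$ and let $L\to\infty$. This gives the lower bound $2e-O(r)$. The minimax risk is nondecreasing in $r$, so the bound $2e$ holds for every $r>0$. ∎
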